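\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,booktabs,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newcommand{\PV}{\mathcal{P}(V)}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Ent}{\operatorname{Ent}}

\title{The Worst-Case LSH Distortion of Supermodular Similarities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Berman and Blaschko found that the commonly used set similarities admit a locality sensitive hash (LSH) exactly when they are supermodular in the symmetric difference of their arguments, and asked how far this extends. We determine how far a supermodular similarity on the subsets of an $n$-element set can be from having an LSH, as measured by LSH distortion. The worst case is $(\frac12+o(1))\binom{n}{\lfloor n/2\rfloor}$, with or without the triangle inequality. For similarities that are only monotone it is $(1+o(1))\binom{n}{\lfloor n/2\rfloor}$, so supermodularity improves the worst case by an asymptotic factor of exactly two. For cardinality-based supermodular Hamming similarities, which are the convex non-increasing functions of Hamming distance, the worst case is $\Theta((5/4)^n/n)$. This gives a negative answer, sharp up to a constant factor, to the first open problem of Berman and Blaschko.
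\end{abstract}

\section{Introduction}

A locality sensitive hash for a similarity $S$ is a random hash function under which any two objects $X,Y$ collide with probability $S(X,Y)$ \cite{Broder,Charikar}. A similarity that has one is called LSHable. Berman and Blaschko \cite{BB} examined the standard set similarities and found that the LSHable ones are precisely those that are supermodular, in one case after a change of encoding. They also proved that the LSH-preserving transformations of \cite{CK} preserve supermodularity. They noted that a supermodular similarity may violate the triangle inequality, which an LSHable one cannot, and so posed their questions for classes in which it holds. Is every cardinality-based supermodular Hamming similarity LSHable \cite[Problem~1]{BB}? When is a metric supermodular similarity LSHable, and can an LSH be constructed for it \cite[Problem~2]{BB}?

In this work we determine the best approximation by an LSH that is guaranteed throughout each of these classes (key results~\ref{k:general} and~\ref{k:cshs}). Our measure is the \emph{distortion} of Chierichetti, Kumar, Panconesi and Terolli \cite{CKPT}: the least $D$ for which some LSHable similarity lies between $S/D$ and $S$. Distortion one is the same as LSHability.

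Earlier results on distortion concern individual similarities. For instance, the S{\o}rensen--Dice and Braun--Blanquet similarities have limiting distortion $2$ \cite{CKPT}, and the Cayley similarity on permutations of $n$ elements has distortion $\Theta(n)$ \cite{CGKT}. We know of no earlier study of the distortion of the classes in \cite{BB}. Known results on the Hamming cube do have consequences for them. The LSH lower bounds of \cite{MNP,OWZ} limit how fast collision probabilities can decay with distance. A counting argument with Kleitman's diameter theorem \cite{Kleitman} gives an exponential lower bound in the cardinality-based case, with base $(1+\sqrt2)/2\approx1.207$. We show that the true base is $5/4$ and find the polynomial factor as well.

\subsection{Summary of Key Results}

Let $V$ be a base set with $n$ elements, and write $N=2^n$ and $W=\binom{n}{\lfloor n/2\rfloor}$. The results are collected in Table~\ref{tab}.
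\begin{enumerate}
\item\label{k:general} The largest distortion of a supermodular similarity on $\PV$ is $(\frac12+o(1))W\sim 2^n/\sqrt{2\pi n}$. The same holds for metric supermodular similarities (Theorem~\ref{thm:general}).
\item The largest distortion of a monotone similarity is $(1+o(1))W$. Either supermodularity or the triangle inequality halves this asymptotically, and imposing both gains nothing further (Theorem~\ref{thm:general}).
\item\label{k:cshs} The largest distortion of a cardinality-based supermodular Hamming similarity is $\Theta((5/4)^n/n)$. The lower bound holds even for approximation by positive semidefinite kernels (Theorem~\ref{thm:cshs}).
\item The preservation theorem of \cite{BB} has no approximate converse. For $n$ divisible by $5$, one fixed supermodularity-preserving function turns the LSHable Hamming similarity into a similarity of distortion $\Theta((5/4)^n/n)$ (Corollary~\ref{cor:preserving}).
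\end{enumerate}

\begin{table}[t]
\centering
\caption{Worst-case LSH distortion of classes of similarities on $\PV$, where $|V|=n$.}\label{tab}
\begin{tabular}{lll}
\toprule
class & largest distortion & reference\\
\midrule
all similarities & $2^n-1$ & Remark~\ref{rem:all}\\
monotone & $(1+o(1))W$ & Theorem~\ref{thm:general}\\
monotone and metric & $(\frac12+o(1))W$ & Theorem~\ref{thm:general}\\
supermodular & $(\frac12+o(1))W$ & Theorem~\ref{thm:general}\\
metric supermodular & $(\frac12+o(1))W$ & Theorem~\ref{thm:general}\\
cardinality-based supermodular Hamming & $\Theta((5/4)^n/n)$ & Theorem~\ref{thm:cshs}\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:open} states what remains open, and Section~\ref{sec:prelim} gives the definitions. Section~\ref{sec:general} treats general supermodular similarities and Section~\ref{sec:cshs} the cardinality-based ones. These two sections can be read independently.

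\subsection{Open Problems}\label{sec:open}

Our theorems concern worst cases. They do not give the necessary and sufficient conditions for the LSHability of an individual similarity that are also requested in \cite[Problems~1 and~2]{BB}, and we make no claim that our hashes can be evaluated efficiently. One class considered in \cite{BB} is missing from Table~\ref{tab}.

\begin{problem}[Supermodular Hamming similarities]
What is the largest distortion of a supermodular Hamming similarity? In particular, is it $2^{n-o(n)}$?
\end{problem}

This class lies between those in the last two rows of the table, so its worst case is $\Omega((5/4)^n/n)$ and $O(2^n/\sqrt n)$.

\section{Supermodularity and LSH Distortion}\label{sec:prelim}

A \emph{similarity} is a symmetric function $S:\PV^2\to[0,1]$ with $S(X,X)=1$. We refer to members of $\PV$ as points. A set function $f$ is \emph{supermodular} if $f(A\cup B)+f(A\cap B)\ge f(A)+f(B)$ for all $A,B$. Equivalently, the drop $f(A)-f(A\cup\{i\})$ does not increase as $A\not\ni i$ grows.

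\begin{definition}[Classes of similarities, following \cite{BB}]
Put $f_X(A)=S(X,X\sd A)$. The similarity $S$ is
\begin{enumerate}
\item \emph{monotone} if every $f_X$ is non-increasing;
\item \emph{supermodular} if every $f_X$ is non-increasing and supermodular;
\item \emph{metric} if $S(X,Y)+S(Y,Z)\le S(X,Z)+1$ for all $X,Y,Z$;
\item a \emph{supermodular Hamming similarity} if it is supermodular and $f_X$ does not depend on $X$;
\item a \emph{cardinality-based supermodular Hamming similarity (CSHS)} if $S(X,Y)=h(|X\sd Y|)$ for a convex non-increasing $h:\{0,\dots,n\}\to[0,1]$.
\end{enumerate}
\end{definition}

Every CSHS is a supermodular Hamming similarity, and these are metric \cite{GILKB,BB}.

By a \emph{hash} we mean a random partition of $\PV$. Its \emph{collision function} $P(X,Y)$ is the probability that $X$ and $Y$ share a block. The LSHable similarities are exactly the collision functions. They form a polytope, and they are positive semidefinite matrices, because the matrix of each partition is.

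\begin{definition}[Distortion \cite{CKPT}]
$\dist(S)$ is the least $D\ge1$ such that $S/D\le P\le S$ for some collision function $P$.
\end{definition}

\begin{lemma}\label{lem:basic}
Let $P$ and $P_i$ denote collision functions. In (a) and (b), the inequalities are required only on pairs of distinct points.
\begin{enumerate}
\item[(a)] If $P_i\le S$ for all $i$ and $S\le\sum_i\lambda_iP_i$, where $\lambda_i\ge0$ and $\sum_i\lambda_i\ge1$, then $\dist(S)\le\sum_i\lambda_i$.
\item[(b)] If $S/b\le P\le aS$, where $a,b\ge1$, then $\dist(S)\le ab$.
\item[(c)] The set $\{S:\dist(S)\le D\}$ is closed and convex.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), use the $i$th hash with probability proportional to $\lambda_i$. For (b), use the given hash with probability $1/a$ and the partition into singletons otherwise. Part (c) holds because the collision functions form a compact convex set.
\end{proof}

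We allow the value zero in a similarity. For $0<\sigma<1$, each class above is preserved by $S\mapsto(1-\sigma)S+\sigma$. By (c), requiring strictly positive values therefore does not change the supremum of the distortion over any of them.

We also use \emph{MinHash} \cite{Broder}. Give each point $X$ a non-empty finite set $L(X)$ of labels, order all labels uniformly at random, and hash $X$ to its first label. Then
\begin{equation}\label{eq:minhash}
P(X,Y)=\frac{|L(X)\cap L(Y)|}{|L(X)\cup L(Y)|}.
\end{equation}

\begin{remark}\label{rem:all}
For $n\ge1$, every similarity has distortion at most $N-1$. Split the complete graph on $\PV$ into $N-1$ perfect matchings, pick one at random, and merge each of its pairs $\{X,Y\}$ with probability $S(X,Y)$. The bound is attained when $S(\emptyset,Y)=1$ for all $Y$ and $S$ vanishes on all other pairs of distinct points.
\end{remark}

In asymptotic arguments $n$ is assumed sufficiently large. Implied constants are absolute unless stated otherwise. Note that $W=\Theta(N/\sqrt n)$.

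\section{Distortion of General Supermodular Similarities}\label{sec:general}

\begin{theorem}[Monotone and supermodular similarities]\label{thm:general}
\leavevmode
\begin{enumerate}
\item[(a)] For $n\ge2$, there is a monotone similarity on $\PV$ of distortion at least $W$, and a metric supermodular similarity of distortion at least $W/2$.
\item[(b)] Every monotone similarity on $\PV$ has distortion at most $(1+O(n^{-1/2}\log n))W$.
\item[(c)] Every monotone similarity on $\PV$ that is supermodular or metric has distortion at most $(\frac12+O(n^{-1/4}))W$.
\end{enumerate}
\end{theorem}

The lower bounds come from one point that is similar to $W$ mutually dissimilar points, an argument of the kind used in \cite{CKPT}. For the upper bounds we show that this is the only obstruction of that order. There is a small set of \emph{hubs} such that all pairs, except those joining a hub to a non-hub, can be hashed at cost $o(W)$. The hubs are few enough to be served almost independently.

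\subsection{The Inclusion Similarity}

\begin{proof}[Proof of Theorem~\ref{thm:general}(a)]
Writing $[\cdot]$ for an indicator, define
\[
R(X,Y)=\tfrac12[X\subseteq Y]+\tfrac12[Y\subseteq X].
\]
Here $f_X(A)=\frac12[A\cap X=\emptyset]+\frac12[A\setminus X=\emptyset]$. Each function $A\mapsto[A\cap U=\emptyset]$ is non-increasing and supermodular, so $R$ is supermodular. It is metric because $1-R\in\{\frac12,1\}$ on distinct points.

Suppose that $R/D\le P\le R$ for a collision function $P$. Incomparable sets never collide, so the block of $\emptyset$ contains at most one set of size $\lfloor n/2\rfloor$. Hence
\[
\frac{W}{2D}\le\sum_{|Y|=\lfloor n/2\rfloor}P(\emptyset,Y)\le1 .
\]
For the monotone similarity $[R>0]$, the same argument gives $D\ge W$.
\end{proof}

\begin{remark}
The similarity $R$ is also far from LSHable in the additive sense. Let $n\ge4$ and fix $U\subseteq V$ of size $\lfloor n/2\rfloor$. Let $\mathcal A$ consist of the subsets of $U$ of size $\lfloor n/4\rfloor$, and $\mathcal B$ of the supersets of $U$ with $\lfloor n/4\rfloor$ further elements. By positive semidefiniteness, the mean of $P$ on $\mathcal A\times\mathcal B$ is at most the average of its means on $\mathcal A^2$ and $\mathcal B^2$. If $|P-R|\le\varepsilon$ everywhere, then $\frac12-\varepsilon\le\varepsilon+1/|\mathcal A|$, so $\varepsilon\ge\frac14-o(1)$.
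\end{remark}

\subsection{Monotone Graphs}

If $S$ is monotone and $A\subseteq A'\subseteq B$, then
\begin{equation}\label{eq:nested}
S(X\sd A,X\sd A')=f_{X\sd A'}(A'\setminus A)\ge f_{X\sd A'}(A')=f_X(A')\ge f_X(B).
\end{equation}

For a graph $G$ on $\PV$, write $X\sim Y$ if $X$ and $Y$ are equal or adjacent. Call $G$ \emph{monotone} if the similarity $[X\sim Y]$ is monotone. We fix such a graph throughout this subsection.

\begin{definition}[Cost]
A set $E$ of edges of $G$ has \emph{cost at most $\lambda$} if there is a hash whose blocks are always cliques of $G$, and under which the ends of each edge in $E$ collide with probability at least $1/\lambda$.
\end{definition}

Mixing hashes shows that cost is subadditive under unions. Also, if $E$ is covered by cliques with each point in at most $\ell\ge1$ of them, then $E$ has cost at most $2\ell$. To see this, apply \eqref{eq:minhash} with the cliques as labels, giving a private label to each point that lies in none.

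Let $Q(X,T)=\{X\sd A:A\subseteq T\}$ be the subcube through $X$ with directions $T$, and put
\[
\mathcal C_X=\{T\subseteq V: Q(X,T)\text{ is a clique of }G\}.
\]
This family is closed under taking subsets. Let $\mu_p$ be the law of a random subset of $V$ that contains each element independently with probability $p$. Call $X$ \emph{good} if $\mu_{1/4}(\mathcal C_X)\ge n^{-4}$, and \emph{bad} otherwise.

We need two classical results. A family $\mathcal F$ \emph{shatters} $T$ if every subset of $T$ has the form $U\cap T$ with $U\in\mathcal F$. Pajor's lemma \cite{Pajor} states that a family $\mathcal F$ of subsets of a finite set shatters at least $|\mathcal F|$ of its subsets. The Erd\H{o}s--Pyber theorem \cite{EP} states that the edges of any graph on $M\ge2$ vertices can be partitioned into complete bipartite graphs so that each vertex lies in $O(M/\log M)$ of them.

\begin{lemma}\label{lem:bad}
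At most $N^2/n^2$ edges have a bad endpoint.
\end{lemma}
\begin{proof}
Choose $X,A\subseteq V$ independently and uniformly, and let $T$ be a uniform subset of $A$. Let $\mathcal E$ be the event that $X$ is bad and $X\sim X\sd A$. It suffices to show that $\Pr(\mathcal E)\le n^{-2}$. The set $T$ has law $\mu_{1/4}$ and is independent of $X$, so
\begin{equation}\label{eq:bad}
\Pr(\mathcal E\text{ and }T\in\mathcal C_X)\le n^{-4}.
\end{equation}
Condition on $A$ and on $Z=X\setminus A$. Let $\mathcal F$ be the family of sets $U\subseteq A$ such that $\mathcal E$ holds for $X=Z\cup U$, and let $\beta=|\mathcal F|/2^{|A|}$.

We claim that if $\mathcal F$ shatters $T\subseteq A$, then $T\in\mathcal C_X$ for every $X$ with $X\setminus A=Z$. Take $Y,Y'\in Q(X,T)$. Choose $U\in\mathcal F$ with $U\cap T=Y\cap T$, and put $X'=(Z\cup U)\sd A$. Then $X'\sim X'\sd A$ and $X'\sd Y\subseteq A$, so $X'\sim Y$ by monotonicity at $X'$. Moreover $Y\sd Y'\subseteq T\subseteq Y\sd X'$, so $Y\sim Y'$ by monotonicity at $Y$. This proves the claim.

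Under the conditioning, $X\cap A$ and $T$ are independent uniform subsets of $A$. By the claim and Pajor's lemma, the event in \eqref{eq:bad} has conditional probability at least $\beta^2$. Thus $n^{-4}\ge\mathbb E[\beta^2]\ge(\mathbb E\beta)^2=\Pr(\mathcal E)^2$.
\end{proof}

\begin{lemma}\label{lem:good}
The edges with two good endpoints have cost $O(N\log n/n)$.
\end{lemma}
\begin{proof}
We start with the sprinkling argument of \cite{BT}. Let $m=\lceil14\ln n\rceil$ and $p=1/(4m)$. The union of $m$ independent samples from $\mu_p$ has law $\mu_{p'}$ with $p'\le1/4$. If the union lies in $\mathcal C_X$, so does each sample. For good $X$ it follows that
\[
\mu_p(\mathcal C_X)^m\ge\mu_{p'}(\mathcal C_X)\ge\mu_{1/4}(\mathcal C_X)\ge n^{-4},
\]
and hence $\mu_p(\mathcal C_X)\ge e^{-2/7}>3/4$.

Draw $T$ from $\mu_p$. If $|T|<pn/2$, which has probability $o(1)$, use the partition into singletons. Otherwise, the subcubes $Q(\cdot,T)$ divide $\PV$ into cells of size $M=2^{|T|}$. Keep the cells that are cliques. For each pair of kept cells, apply the Erd\H{o}s--Pyber theorem to the edges of $G$ between them. Each resulting complete bipartite graph has its two sides inside cliques, so its vertex set is a clique of $G$.

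These cliques and the kept cells cover every edge whose ends both lie in kept cells. Each point belongs to at most
\[
1+\frac NM\cdot O\Big(\frac M{\log M}\Big)=O\Big(\frac N{pn}\Big)=O\Big(\frac{N\log n}n\Big)
\]
of them. Apply MinHash to this cover. An edge with two good ends is covered with probability at least $\frac12-o(1)$ over the choice of $T$, which proves the lemma.
\end{proof}

\begin{proposition}[Hubs]\label{prop:hubs}
There is a set $H\subseteq\PV$ with $|H|\le2N/n$ such that the edges with both ends or neither end in $H$ have cost at most $\lambda_0$. Here $\lambda_0=O(N\log n/n)$ depends only on $n$.
\end{proposition}
\begin{proof}
Let $E$ be the set of edges with a bad endpoint, and let $H$ be the set of points incident with more than $N/n$ edges of $E$. Lemma~\ref{lem:bad} gives $|H|\le2N/n$. The edges of $E$ with both ends or neither end in $H$ form a graph of maximum degree at most $2N/n$. Covering each edge by itself shows that they have cost at most $4N/n$. The edges outside $E$ are handled by Lemma~\ref{lem:good}.
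\end{proof}

The next lemma deals with the remaining edges.

\begin{lemma}\label{lem:hubhash}
Let $H\subseteq\PV$ and $\lambda>|H|$. For each $X\in H$, let $E_X\subseteq\PV\setminus H$, and let $C_X$ be a random set of points that always contains $X$ and contains each $Y\in E_X$ with probability at least $1/\lambda$. Then there is a hash such that
\begin{enumerate}
\item every non-singleton block lies inside a possible value of some $C_X$;
\item each $X\in H$ collides with each $Y\in E_X$ with probability at least $(1-|H|/\lambda)/\lambda$;
\item any two distinct points collide with probability at most $|H|/\lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
Independently for each $X\in H$, sample $C_X$, and let $X$ \emph{claim} each $Y\in C_X\cap E_X$ with probability $1/(\lambda\Pr(Y\in C_X))$. Overall, $X$ claims each $Y\in E_X$ with probability exactly $1/\lambda$. The block of $X$ consists of $X$ and the points claimed by $X$ alone. All other points are singletons.

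The first property is clear. The second follows from independence and a union bound over the other hubs. For the third, two distinct hubs never collide, and a non-hub can collide with another point only if it is claimed.
\end{proof}

\begin{proposition}\label{prop:graph}
There is $\Lambda=(1+O(n^{-1/2}\log n))W$, depending only on $n$, such that the whole edge set of $G$ has cost at most $\Lambda$. The hash can be chosen so that any two distinct points collide with probability at most $\frac12$.
\end{proposition}
\begin{proof}
Take $H$ from Proposition~\ref{prop:hubs}, and partition $\PV$ into $W$ chains under inclusion \cite{dBTK}. For $X\in H$, let $E_X$ be the set of neighbours of $X$ outside $H$. Choose one of the chains $\mathcal K$ uniformly and put
\[
C_X=\{X\}\cup\{X\sd A: A\in\mathcal K,\ X\sim X\sd A\}.
\]
By \eqref{eq:nested}, this is a clique. Lemma~\ref{lem:hubhash} with $\lambda=W$ shows that the edges with exactly one end in $H$ have cost at most
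\[
\lambda_1=\frac{W}{1-2N/(nW)}=(1+O(n^{-1/2}))W.
\]
Let $\Lambda=\lambda_0+\lambda_1$. Use the hash of Proposition~\ref{prop:hubs} with probability $\lambda_0/\Lambda$, and the hash just constructed otherwise. Two distinct points collide with probability at most $\lambda_0/\Lambda+|H|/W=o(1)$.
\end{proof}

\subsection{Supermodular and Metric Similarities}

Let $S$ be monotone. For $0\le s<1$, the graph $G_s$ of pairs with $S(X,Y)>s$ is monotone. Fix $\theta\in[\frac12,1]$, choose $s$ uniformly from $[0,\theta)$, and use the hash of Proposition~\ref{prop:graph} for $G_s$. The resulting collision function $P_1$ satisfies, on pairs of distinct points,
\begin{equation}\label{eq:low}
\frac{\min(S,\theta)}{\theta\Lambda}\le P_1\le\frac{\min(S,\theta)}{2\theta}\le S .
\end{equation}
Taking $\theta=1$ proves Theorem~\ref{thm:general}(b).

For part (c), we show that the part of $S$ above a level close to $\frac12$ can be hashed cheaply. Put
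\[
\eta=n^{-1/4},\qquad\theta=\tfrac12+2\eta,\qquad\lambda=\frac{17N}{\eta n}.
\]

\begin{lemma}\label{lem:top}
Let $S$ be monotone, and either supermodular or metric. For every $X$ there is a random set of points $C_X\ni X$ such that $S\ge2\eta$ on $C_X\times C_X$ always, and $\Pr(Y\in C_X)\ge1/\lambda$ whenever $S(X,Y)>\theta$.
\end{lemma}
\begin{proof}
If $S$ is metric, take $C_X=\{Y:S(X,Y)>\theta\}$. On this set $S\ge2\theta-1=4\eta$.

Now let $S$ be supermodular and write $f=f_X$. For $A,A'\subseteq B$, supermodularity of $f_{X\sd A}$ on the disjoint sets $A\setminus A'$ and $A'\setminus A$, followed by \eqref{eq:nested}, gives
\begin{align*}
S(X\sd A,X\sd A')&\ge S\big(X\sd A,X\sd(A\cap A')\big)+S\big(X\sd A,X\sd(A\cup A')\big)-1\\
&\ge2f(B)-1 .
\end{align*}
So $S\ge2\eta$ on the subcube $Q(X,B)$ whenever $f(B)\ge\frac12+\eta$.

We next use the self-bounding property of submodular functions (see \cite{Vondrak}). Insert the elements of $B$ one at a time. The drop of $f$ on inserting $i$ is at least $f(B\setminus\{i\})-f(B)$, and the drops add up to at most $1$. Summing over all $B$ yields
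\begin{equation}\label{eq:selfbounding}
\sum_{A\subseteq V}\ \sum_{i\notin A}\big(f(A)-f(A\cup\{i\})\big)\le N,
\end{equation}
where every term is non-negative. Call $A$ \emph{regular} if at least $n/8$ elements $i\notin A$ have $f(A)-f(A\cup\{i\})\le\eta$. An irregular $A$ with $|A|\le3n/4$ contributes at least $\eta n/8$ to \eqref{eq:selfbounding}. By Hoeffding's inequality, at most $Ne^{-n/8}$ sets have more than $3n/4$ elements. Thus there are at most $9N/(\eta n)$ irregular sets.

Give weight $8/n$ to each $B$ with $f(B)\ge\frac12+\eta$, and an additional weight $1$ to each such $B$ that is irregular. The total weight is at most $\lambda$. If $f(A)>\theta$, the sets $B\supseteq A$ have total weight at least $1$. Indeed, for regular $A$ at least $n/8$ of the sets $A\cup\{i\}$ receive weight, and an irregular $A$ has weight at least $1$ itself. Let $C_X=Q(X,B)$ with probability equal to the weight of $B$ divided by $\lambda$, and let $C_X=\{X\}$ with the remaining probability.
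\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(c)]
All inequalities below are on pairs of distinct points. Apply Proposition~\ref{prop:hubs} to $G_\theta$, obtaining a set $H$ and a hash. Use this hash with probability $\frac12$ and the partition into singletons otherwise. The collision function $P_2$ is at most $\frac12$ and vanishes outside $G_\theta$, so $P_2\le S$. It is at least $1/(2\lambda_0)$ on the edges of $G_\theta$ with both ends or neither end in $H$.

For $X\in H$, let $E_X$ be the set of its $G_\theta$-neighbours outside $H$. Apply Lemma~\ref{lem:hubhash} to the random sets of Lemma~\ref{lem:top}, and call the collision function $P_3$. We have $P_3\le|H|/\lambda\le2\eta/17$, and $P_3$ vanishes unless $S\ge2\eta$. Hence $P_3\le S$. Also $P_3\ge1/(2\lambda)$ on the edges of $G_\theta$ with exactly one end in $H$.

Together with \eqref{eq:low}, this gives
\[
S\le\min(S,\theta)+[S>\theta]\le\theta\Lambda P_1+2\lambda_0P_2+2\lambda P_3 .
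\]
By Lemma~\ref{lem:basic}(a), $\dist(S)\le\theta\Lambda+2\lambda_0+2\lambda=(\frac12+O(n^{-1/4}))W$.
\end{proof}

\section{Cardinality-Based Supermodular Hamming Similarities}\label{sec:cshs}

For an integer $1\le t\le n$, define the \emph{truncated Hamming similarity}
\[
S_t(X,Y)=\max\Big(0,\,1-\frac{|X\sd Y|}t\Big).
\]
It is a CSHS, and $S_n$ is the Hamming similarity. Already $S_2$ fails to be LSHable when $n=3$. Its blocks could have at most two points, yet the block of $X$ would have expected size $\sum_YS_2(X,Y)=5/2$. We now determine how large the failure can be. Let $\Ent(x)=-x\log_2x-(1-x)\log_2(1-x)$.

\begin{theorem}[Cardinality-based similarities]\label{thm:cshs}
\leavevmode
\begin{enumerate}
\item[(a)] Fix $0<\varepsilon<\frac12$. For integers $t$ with $\varepsilon n\le t\le(1-\varepsilon)n$,
\[
\dist(S_t)=\Theta\big(2^{\,n\Ent(t/(2n))-t}/n\big),
\]
with implied constants depending only on $\varepsilon$.
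\item[(b)] The largest distortion of a CSHS on $\PV$ is $\Theta((5/4)^n/n)$. This order is attained by $S_t$ with $t=\lfloor2n/5\rfloor$.
\end{enumerate}
The lower bounds remain true if, in the definition of distortion, $P$ may be any positive semidefinite matrix.
\end{theorem}

\subsection{An Inequality for Polynomials}

As in Delsarte's method \cite{Delsarte}, a hash will give a polynomial that is non-negative at $0,\dots,n$. It need not be non-negative between these integers, so we cannot write it as a sum of squares. We instead bound its leading coefficient by its $\ell_1$ norm under the binomial weight, using the orthogonal polynomials of the \emph{square} of that weight.

\begin{lemma}\label{lem:poly}
Let $n$ be sufficiently large and $1\le t\le n-\lceil\sqrt n\rceil$. If $F$ is a real polynomial of degree at most $t-1$ whose coefficient of $x^{t-1}$ is $c$, then
\[
2^{-n}\sum_{x=0}^n\binom nx|F(x)|\ \ge\ \frac{|c|\,t!}{10\,n^{3/4}\,4^t}\binom{2n+1}{t}^{1/2}.
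\]
\end{lemma}
\begin{proof}
Let $\pi(x)=\binom nx^2/\binom{2n}n$, a probability distribution on $\{0,\dots,n\}$. Let $q_0,\dots,q_n$ be its orthonormal polynomials with positive leading coefficients, and put $\varphi_j=\sqrt\pi\,q_j$ and $\varphi_{-1}=0$. The square matrix $(\varphi_j(x))$ is orthogonal, so
\begin{equation}\label{eq:dual}
\sum_{j=0}^n\varphi_j(x)^2=1\qquad(x=0,\dots,n).
\end{equation}
The $q_j$ are the Hahn polynomials with both parameters equal to $-n-1$. With $y=x-n/2$, their recurrence \cite[Section~9.5]{KLS} reads
\begin{equation}\label{eq:rec}
y\varphi_j=\alpha_{j+1}\varphi_{j+1}+\alpha_j\varphi_{j-1}\quad(0\le j<n),\qquad
\alpha_j^2=\frac{j(2n+2-j)}{16}\Big(1+\frac1{4(n+1-j)^2-1}\Big),
\end{equation}
where $0=\alpha_0<\alpha_1<\dots<\alpha_n$.

Put $J=n+1-\lceil\sqrt n\rceil$, so that $t+1\le J$. We have $16\alpha_J^2\ge(n+1)^2-\lceil\sqrt n\rceil^2\ge n^2$. For $j<J$ we have $16(\alpha_{j+1}^2-\alpha_j^2)\le2n+1+(n+1)^2/(4n-1)\le16n$. Therefore
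\begin{equation}\label{eq:alpha}
2\alpha_J\ge n/2,\qquad\alpha_{j+1}^2-\alpha_j^2\le n,\qquad\alpha_{j+1}-\alpha_j\le\sqrt n\qquad(0\le j<J).
\end{equation}

\emph{An energy bound.} Fix $x\in\{0,\dots,n\}$ with $y\ge0$, and set
\[
e_j=\alpha_j^2(\varphi_j^2+\varphi_{j-1}^2)-\alpha_jy\,\varphi_j\varphi_{j-1},\qquad b_j=\alpha_j(\varphi_j-\varphi_{j-1}).
\]
Substituting for $y\varphi_j$ from \eqref{eq:rec} gives
\[
e_j=\alpha_j^2\varphi_j^2-\alpha_j\alpha_{j+1}\varphi_{j-1}\varphi_{j+1},\qquad
e_{j+1}=\alpha_{j+1}^2\varphi_j^2-\alpha_j\alpha_{j+1}\varphi_{j-1}\varphi_{j+1}.
\]
Thus $e_{j+1}-e_j=(\alpha_{j+1}^2-\alpha_j^2)\varphi_j^2$, which is the identity of Dombrowski and Fricke \cite{DF}. Since $e_0=0$, \eqref{eq:dual} and \eqref{eq:alpha} give $e_j\le n$ for $j\le J$.

\emph{A bound on differences.} We show that $|b_j|\le3\sqrt n$ for all $j\le J$. Let $k$ be the least index $k\ge1$ with $y\le2\alpha_k$. By \eqref{eq:alpha}, $k\le J$. For $k\le j\le J$, put $z=y/(2\alpha_j)\in[0,1]$. Then
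\[
e_j=\alpha_j^2\big(z(\varphi_j-\varphi_{j-1})^2+(1-z)(\varphi_j^2+\varphi_{j-1}^2)\big)\ge b_j^2/2,
\]
so $|b_j|\le\sqrt{2n}$. For the smaller indices, rewrite \eqref{eq:rec} as
\[
b_{j+1}-b_j=(y-\alpha_j-\alpha_{j+1})\varphi_j .
\]
The factor in parentheses is positive when $j+1<k$. Starting from $b_0=0$ and $\varphi_0>0$, induction gives $0\le b_0\le\dots\le b_{k-1}$ and $0<\varphi_0\le\dots\le\varphi_{k-1}$. Finally, $y\ge2\alpha_{k-1}$ and $\varphi_{k-1}\le1$, so
\[
b_{k-1}\le b_k+(\alpha_k-\alpha_{k-1})\varphi_{k-1}\le\sqrt{2n}+\sqrt n\le3\sqrt n .
\]

\emph{A bounded test function.} Define
\[
\psi=\alpha_{t+1}\varphi_{t+1}-\alpha_t\varphi_{t-1}=b_{t+1}+b_t+(\alpha_{t+1}-\alpha_t)\varphi_t .
\]
The bounds above give $|\psi(x)|\le7\sqrt n$ for $x\ge n/2$. The symmetry $\varphi_j(n-x)=(-1)^j\varphi_j(x)$ extends this to all $x\in\{0,\dots,n\}$. The polynomial $F$ is orthogonal to $q_{t+1}$, and $q_{t-1}$ has leading coefficient $(\alpha_1\cdots\alpha_{t-1})^{-1}$. Hence
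\[
7\sqrt n\sum_x\sqrt{\pi(x)}\,|F(x)|\ge\Big|\sum_x\sqrt{\pi(x)}\,F(x)\psi(x)\Big|=|c|\,\alpha_1\cdots\alpha_t\ge\frac{|c|\,t!}{4^t}\binom{2n+1}t^{1/2}.
\]
The last step uses $\alpha_j^2\ge j(2n+2-j)/16$. Since $\binom{2n}n\ge4^n/(2\sqrt n)$, we have $2^{-n}\binom nx\ge(4n)^{-1/4}\sqrt{\pi(x)}$. The lemma follows because $7\sqrt2<10$.
\end{proof}

\subsection{Distortion of Truncated Hamming Similarities}

\begin{proposition}[Lower bound]\label{prop:lower}
Let $n$ be sufficiently large and $1\le t\le n-\lceil\sqrt n\rceil$. If $P$ is positive semidefinite and $S_t/D\le P\le S_t$ entrywise, then
\[
D\ge\frac{1}{20\,n^{3/4}\,2^t}\binom{2n+1}t^{1/2}.
\]
\end{proposition}
\begin{proof}
Let $g(k)$ be the mean of $P(X,Y)$ over the pairs with $|X\sd Y|=k$. Then $g(0)\le1$, $g(t-1)\ge1/(tD)$, and $g(k)=0$ for $k\ge t$.

The Krawtchouk polynomial $K_k(x)=\sum_j(-1)^j\binom xj\binom{n-x}{k-j}$ has degree $k$ and leading coefficient $(-2)^k/k!$. If $|A|=k$, the mean of $(-1)^{|U\cap A|}$ over the sets $U$ of size $x$ is $K_k(x)/\binom nk$. So for $x=0,\dots,n$,
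\[
F(x):=\sum_{k<t}g(k)K_k(x)=\mathop{\mathbb E}_{|U|=x}\ \frac1N\sum_{X,Y}P(X,Y)(-1)^{|U\cap X|}(-1)^{|U\cap Y|}\ge0 .
\]
Averaging over all $U\subseteq V$ gives $2^{-n}\sum_x\binom nxF(x)=g(0)\le1$. The coefficient of $x^{t-1}$ in $F$ has absolute value $g(t-1)2^{t-1}/(t-1)!\ge2^{t-1}/(t!\,D)$. Now apply Lemma~\ref{lem:poly}.
\end{proof}

The matching hash is a version of ball carving (see, for example, \cite{AI}) that uses Hamming spheres and a parity correction.

\begin{proposition}[Upper bound]\label{prop:upper}
Let $2\le t\le n$ and $r=\lfloor(t-1)/2\rfloor$. Put $m=n+1$ if $t$ is odd and $m=n$ if $t$ is even. Then
\begin{equation}\label{eq:crude}
\dist(S_t)\le2n^4\binom mr4^{-r}.
\end{equation}
If $\varepsilon n\le t\le(1-\varepsilon)n$ for a fixed $\varepsilon>0$, then, with an implied constant depending only on $\varepsilon$,
\begin{equation}\label{eq:fine}
\dist(S_t)=O\Big(n^{-1/2}\binom mr4^{-r}\Big).
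\end{equation}
\end{proposition}
\begin{proof}
If $t$ is even, delete one uniformly random element from $V$ and from all its subsets. For either parity of $t$, then adjoin a new element to the base set and add it to every set of odd size. This maps each $X$ to a set $\hat X$ of even size in a base set of size $m$. Let $L(X)$ consist of the sets at distance exactly $r$ from $\hat X$. Apply MinHash, and let $P$ be the overall collision function.

Suppose that $|X\sd Y|=k\ge1$ and $|\hat X\sd\hat Y|=2i$. Then $i=\lfloor k/2\rfloor$ if an element of $X\sd Y$ was deleted, and $i=\lceil k/2\rceil$ otherwise. In particular $|2i-k|\le1$. If $k\ge t$, then $i>r$, so the label sets are disjoint and $P(X,Y)=0$. If $k<t$, then $i\le r$ with probability at least $(t-1)/n$; indeed this is certain unless $k=t-1=2r+1$. When $i\le r$,
\[
\frac{|L(X)\cap L(Y)|}{|L(X)|}=a_i:=\binom{2i}i\binom{m-2i}{r-i}\Big/\binom mr ,
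\]
and by \eqref{eq:minhash} the conditional collision probability is $a_i/(2-a_i)\in[a_i/2,a_i]$. From now on let $k<t$.

Using $\binom{2j}j\ge4^j/(2j+1)$ and $2r+1\le n$, we get
\[
a_i\ge\binom{2i}i\binom{2r-2i}{r-i}\Big/\binom mr\ge\frac{4^r}{n^2\binom mr}.
\]
Thus $4^r/\big(2n^3\binom mr\big)\le P(X,Y)\le1$, while $1/n\le S_t(X,Y)\le1$. Lemma~\ref{lem:basic}(b) gives \eqref{eq:crude}.

For \eqref{eq:fine}, let $v=m-2r\ge\varepsilon n$. For $i<r$, put $u=m-2i$. When $n$ is large in terms of $\varepsilon$,
\[
\frac{a_{i+1}}{a_i}=\frac{2(2i+1)}{i+1}\cdot\frac{(r-i)(m-r-i)}{u(u-1)}\le\frac{u^2-v^2}{u^2-u}\le\rho:=1-\frac{\varepsilon^2}2 .
\]
As $a_0=1$, we obtain $\rho^{-(r-i)}a_r\le a_i\le\rho^i$ for $0\le i\le r$. Let $C$ be a sufficiently large constant depending on $\varepsilon$. Since $(k+1)(t-k)\ge t$,
\[
P(X,Y)\le\rho^{(k-1)/2}\le\frac C{k+1}\le C\,S_t(X,Y).
\]
Whenever $i\le r$, we also have $t-k\le2(r-i)+3\le C\rho^{-(r-i)}$, so $a_i\ge(t-k)a_r/C$. Therefore
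\[
P(X,Y)\ge\frac{t-1}{2n}\cdot\frac{t\,a_r}C\,S_t(X,Y).
\]
Lemma~\ref{lem:basic}(b) gives $\dist(S_t)=O(1/(na_r))$. This is \eqref{eq:fine}, because $a_r=\binom{2r}r/\binom mr$ and $\binom{2r}r=\Theta(4^r/\sqrt n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cshs}]
In the range of part (a), Stirling's formula gives
\[
\binom{2n+1}t=\Theta\big(n^{-1/2}\,2^{2n\Ent(t/(2n))}\big),\qquad\binom mr=\Theta\big(n^{-1/2}\,2^{n\Ent(t/(2n))}\big),
\]
and $4^r=\Theta(2^t)$. So Proposition~\ref{prop:lower} and \eqref{eq:fine} agree up to a constant factor, which proves (a).

The function $\Ent(x)-2x$ has its unique maximum $\log_2(5/4)$ at $x=1/5$. Taking $t=\lfloor2n/5\rfloor$ in (a) gives the lower bound in (b). Part (a) also gives $\dist(S_t)=O((5/4)^n/n)$ for $n/5\le t\le4n/5$. For the other $t\ge2$, the ratio $r/m$ is bounded away from $1/5$. Then \eqref{eq:crude} and $\binom mr\le2^{m\Ent(r/m)}$ give an exponentially smaller bound. The similarity $S_1$ is LSHable.

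It remains to pass to an arbitrary CSHS, with profile $h$. Set $h(n+1)=h(n)$ and $c_t=h(t-1)-2h(t)+h(t+1)\ge0$ for $1\le t\le n$. Summing twice,
\[
h(k)=h(n)+\sum_{t=1}^ntc_t\max(0,1-k/t)\qquad(0\le k\le n).
\]
Taking $k=0$ shows that the coefficients add up to $1$. Thus every CSHS is a convex combination of the $S_t$ and the constant similarity $1$, which is LSHable. Lemma~\ref{lem:basic}(c) completes the proof.
\end{proof}

\subsection{Supermodularity-Preserving Functions}

Berman and Blaschko \cite{BB} proved that LSH-preserving functions preserve supermodularity. Theorem~\ref{thm:cshs} shows that the converse fails by an exponential factor.

\begin{corollary}\label{cor:preserving}
The function $\Phi(x)=\max(0,(5x-3)/2)$ maps supermodular similarities to supermodular similarities. For $n$ divisible by $5$, its composition with the LSHable Hamming similarity $S_n$ has distortion $\Theta((5/4)^n/n)$.
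\end{corollary}
\begin{proof}
The first assertion is a standard property of convex non-decreasing functions. Let $f$ be non-increasing and supermodular, let $A\subseteq B$, and let $i\notin B$. The interval $[f(B\cup\{i\}),f(B)]$ is no longer than $[f(A\cup\{i\}),f(A)]$, and its left endpoint is no larger. The increment of $\Phi$ over the first interval is therefore at most its increment over the second. So $\Phi\circ f$ is non-increasing and supermodular. Also $\Phi$ maps $[0,1]$ to itself and $\Phi(1)=1$. For the second assertion, note that $\Phi\circ S_n=S_{2n/5}$ and apply Theorem~\ref{thm:cshs}(b).
\end{proof}

\end{document}
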